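# The Price of Adaptation in Multi-Bandit Best Arm Identification Is Paid Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ bandits of $K$ arms each that share a budget of $n$ pulls, and we study the exponential rate at which the probability of missing a best arm decays as $n\to\infty$. Rewards are either bounded or Gaussian with a known common variance. The benchmark is the best rate that Hoeffding's inequality guarantees to a static allocation that knows the gaps; for Gaussian rewards this is the exact static optimum. With one bandit, every strategy falls short of this benchmark by a factor of order $\log K$ on some problem. We prove that for $M$ equally hard bandits the optimal worst-case factor is $(1+o(1))(1+\frac{\log K}{M})$ as $K\to\infty$, uniformly in $M$. The upper bound comes from a parameter-free algorithm that pays the $\log K$ only on the hardest bandit. For twin bandits, which are known to be relabeled copies of one unknown bandit, the optimal factor is $\frac14+\frac{\log K}{M}+O(M^{-1/8})$. Thus the number of twins at which a dynamic strategy can start to beat the benchmark on every twin problem is $(\frac43+o(1))\log K$.

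## 1 Introduction

Suppose that one trial must select the best of $K$ treatments for each of $M$ groups of patients. A planner who knew how far apart the treatments are could fix all the sample sizes in advance. A real planner has to learn these gaps during the trial, and may neglect a good treatment whose first outcomes were poor. Guarding against this risk costs samples. We ask how this cost grows with the number of groups.

Gabillon et al. [8] formalized this setting as multi-bandit best arm identification. Their algorithm GapE has error exponent at least $1/(144H)$ when it is tuned with the complexity $H$ of the problem, and this constant was revisited in [18]. They also observed that, on four identical ("twin") bandits, GapE does better than an even split of the budget among the bandits. They left open whether a dynamic strategy can beat a static allocation that knows the gaps. Bubeck et al. [4] removed the need to know $H$, with a bound that contains a factor $\log(MK)$. The general reduction of [2] from fixed confidence to fixed budget also loses logarithmic factors.

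The lower bounds that we know of concern a single bandit. Carpentier and Locatelli [5] showed that a factor of order $\log K$ is necessary when the complexity is unknown. Degenne [7] and Goldberger [11] proved such bounds relative to the optimal static allocation, and Komiyama et al. [14] described the best worst-case exponent variationally. An advantage of dynamic over static allocation was found in [15] for a different objective in thresholding bandits. These results do not say whether the logarithm is paid in every bandit or can be shared.

In this paper, we show that it is paid once. Let $S_m$ be the number of pulls that the static benchmark spends on bandit $m$ per unit of $\log(1/\text{error})$. We give a parameter-free algorithm that, as $n\to\infty$, spends at most

$$\sum_m S_m+\log K\cdot\max_m S_m,$$

up to a factor that tends to one as $K$ or $\sum_m S_m/\max_m S_m$ grows. We then prove that for equally hard bandits this is optimal up to a factor $1+o(1)$ as $K\to\infty$, uniformly in $M$. For bandits known to be twins, we show that the optimal worst-case cost is $(M/4+\log K+O(M^{7/8}))S_1$. This answers the question of [8] for worst-case exponents on twin bandits, with a transition at $M\approx\frac43\log K$.

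## 2 Problem Setup

There are $M\ge1$ bandits with $K\ge2$ arms each. Arm $k$ of bandit $m$ has mean $\mu_{mk}$. We treat two models together: rewards in $[0,b]$, as in [8], and Gaussian rewards with variance $b^2/4$. In both, $b$ is known. Bandit $m$ has a unique best arm $k_m^*$ and gaps $\Delta_{mk}=|\max_{j\ne k}\mu_{mj}-\mu_{mk}|$. Its complexity is $H_m=\sum_k b^2/\Delta_{mk}^2$, and $H=\sum_m H_m$.

A strategy knows $n$, makes $n$ adaptive pulls, and returns an arm $J_m(n)$ for each bandit. This need not be the empirical best arm. The error and the *cost* of the strategy on a problem $\nu$ are

$$\ell(n)=\max_m\mathbb P\big(J_m(n)\ne k_m^*\big),\qquad C(\nu)=\limsup_{n\to\infty}\frac{n}{\log(1/\ell(n))}.$$

Replacing $\ell(n)$ by $\mathbb P(\exists m:J_m(n)\neq k_m^*)$ does not change the cost.

We rescale the rewards so that $b=\sqrt2$. In both models, the mean $\widehat\mu(t)$ of $t$ samples from an arm with mean $\mu$ then satisfies

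$$\mathbb P\big(t(\widehat\mu(t)-\mu)^2>y\big)\le2e^{-y}. \tag{1}$$

**The static benchmark.** Writing $*$ for $k_m^*$, define

$$S_m=\min\Big\{\sum_k s_k:\ s_k>0,\ \ \frac1{s_*}+\frac1{s_k}\le\Delta_{mk}^2\ \text{ for all }k\ne *\Big\}, \tag{2}$$

and let $S=\sum_mS_m$ and $S_{\max}=\max_mS_m$. The static allocation proportional to the minimizers has cost at most $S$, which is the best guarantee that Hoeffding's inequality gives. For Gaussian rewards, $S$ is exactly the cost of the best static allocation that returns the empirical best arms [10].

We record some elementary facts. At the minimum in (2) all the constraints are tight, and differentiating in $s_*$ gives

$$\frac1{s_*}+\frac1{s_k}=\Delta_{mk}^2,\qquad s_*^2=\sum_{k\ne*}s_k^2. \tag{3}$$

Feasibility forces $s_k\ge\Delta_{mk}^{-2}$, and $s_k=2\Delta_{mk}^{-2}$ is feasible, so $H_m/2\le S_m\le H_m$. As a function of the list of suboptimal gaps, $S_m$ is nonincreasing in each gap and homogeneous of degree $-2$, hence continuous. It does not decrease when a gap is appended, and it is subadditive under concatenation of lists. For $i$ gaps equal to $\Delta$, it equals $(1+\sqrt i)^2/\Delta^2$. In particular, $S_m\ge4/\min_k\Delta_{mk}^2$.

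**The price of adaptation.** A problem is *equally hard* if $S_1=\dots=S_M$. It is a *twin* problem if all its bandits have the same $K$ distributions, each bandit in its own unknown order. We define

$$\rho_{\rm eq}(M,K)=\inf_{\text{strategies}}\ \sup_{\nu\text{ equally hard}}\frac{C(\nu)}{S(\nu)},\qquad \rho_{\rm twin}(M,K)=\inf_{\text{strategies}}\ \sup_{\nu\text{ twin}}\frac{C(\nu)}{S(\nu)}.$$

Logarithms are natural. We write $L=\frac12+\sum_{j=2}^K\frac1j$, so that $L\ge1$ and $|L-\log K|\le\frac12$.

## 3 The Scan-and-Test Algorithm

Set $a=n^{1/3}$ and $w=n^{2/3}$. The algorithm uses two subroutines. Each *run* of a subroutine works on one bandit and uses only its own fresh samples.

**Scans.** A scan is a short run of Successive Rejects [1]. For $j=K,\dots,2$, it brings each of the $j$ surviving arms to $\lceil w/j\rceil$ pulls and discards the one with the lowest empirical mean. It outputs the last survivor. Its length $B$ is deterministic, with $Lw\le B\le Lw+K$.

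**Tests.** A test of arm $J$ with threshold $a'$ starts by pulling each arm once. With $T_k$ and $\widehat\mu_k$ the counts and empirical means of the run, let

$$Z_k=\frac{\widehat\mu_J-\widehat\mu_k}{\sqrt{1/T_J+1/T_k}},\qquad k\ne J.$$

The test *passes*, and stops, as soon as $\min_kZ_k\ge\sqrt{a'}$. Until then it pulls $J$ if $T_J^2<\sum_{k\ne J}T_k^2$, and otherwise an arm minimizing $Z_k$.

The stopping statistic is that of [9], and the sampling rule enforces (3) in the manner of [6, 3]. Proposing an answer and then verifying it goes back at least to [12], and voting over repeated runs is used in [2]. What is new here is the way the scans are shared among the bandits.

Each bandit performs scans one after another, but advances only when it is given *credit*: once it has received total credit $c$, its scans have made $\lfloor c\rfloor$ pulls. Its *candidate* is the output of its last finished scan, or arm 1 if there is none. Arms collect *votes*, and the *level* of a bandit is the largest number of votes held by one of its arms. Fig. 1 describes the Scan-and-Test (SaT) algorithm.

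> **Input:** budget $n$. Set $\kappa=49+7\sqrt L$.
>
> **Repeat** the following round until $n$ pulls have been made:
>
> 1. Every bandit whose level is lowest starts a test of its candidate with threshold $a$.
> 2. The round proceeds in steps. In a step with $N$ tests still running, each of them makes one pull, and each of their bandits receives credit $L/(N+\kappa)$.
> 3. If a scan finishes during a step, the round is *abandoned* after that step, with no votes. Otherwise, once all the tests have passed, the round is *completed* and each tested candidate gets one vote.
>
> **Return** an arm with the most votes in each bandit.

Figure 1: The Scan-and-Test (SaT) algorithm.

A step hands out at most $L$ credit in total, however many bandits take part. The scanning in a round therefore costs at most $L$ times the length of its longest test.

### 3.1 Theoretical Analysis

**Theorem 1.** *On every problem, in either reward model, SaT satisfies*

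$$C(\nu)\le\big(\sqrt S+7\sqrt{S_{\max}}\big)^2+\big(\sqrt L+7\big)^2S_{\max}.$$

**Remark 1 (Reading the bound).** Let $D=S/S_{\max}$ be the effective number of bandits. The bound equals $S_{\max}\big(D+\log K+O(\sqrt{D+\log K})\big)$, with an absolute constant. When $D/\log K\to\infty$, it is $(1+o(1))S\le(1+o(1))H$. The guarantee for GapE in [8] is $144H$ and requires knowing $H$.

**Remark 2 (Comparison with Successive Accepts and Rejects).** The guarantee of [4] is of order $H_{(2)}\log(MK)$, where $H_{(2)}=\max_i i\,b^2/\Delta_{(i)}^2$ and $\Delta_{(i)}$ is the $i$-th smallest of the $MK$ gaps. When all the gaps are equal, this is of order $H\log(MK)$, whereas Theorem 1 gives $O(H(1+\log K/M))$. Since $H_{(2)}$ can be smaller than $H$ by a logarithmic factor, the improvement does not hold on every problem.

The proof is deterministic once the size of the fluctuations is fixed. Let the $i$-th run on bandit $m$ read its rewards from its own table of $n$ independent samples per arm. The *noise* of the table, and of the run, is

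$$e=\sum_k\max_{t\le n}\ t\big(\widehat\mu_k(t)-\mu_{mk}\big)^2.$$

Let $E$ be the total noise of all the runs started, let $E_s$ be that of the scans, and put $\xi=E/a+n^{2/3}$. We call an arm, a candidate or a vote *right* if it concerns the best arm, and *wrong* otherwise. In the lemmas and in the proofs of Theorems 1 and 2, the constants in $O(\cdot)$ may depend on the problem and on fixed parameters, but not on $n$ or on the samples. The lemmas are proved in Appendix A.

**Lemma 1.** *A scan of bandit $m$ that outputs a wrong arm has noise at least $w/S_m$.*

**Lemma 2.** *Consider a test on bandit $m$ with threshold $a'$ and noise $e$. If it tests a wrong arm and passes, then $e\ge a'$. If it tests the right arm, it makes at most $S_m(\sqrt{a'}+7\sqrt e)^2+2K$ pulls.*

**Lemma 3.** *Suppose that a bandit receives at most $L$ credit per step. Let $c_m$ be the credit that bandit $m$ receives in the steps that it begins with a wrong candidate. Then $\sum_mc_m/(LS_m)\le E_s+O(n^{2/3})$.*

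**Lemma 4.** *Suppose that whenever some returned arm is wrong, the number of runs is $O(\xi)$ and $n\le\Phi E+O(\xi)$. Then $C(\nu)\le\Phi$.*

*Proof of Theorem 1.* We assume that some returned arm is wrong, and verify the hypothesis of Lemma 4. Write $E=E_s+E_r+E_w$, where $E_r$ and $E_w$ are the total noises of the tests of right and wrong arms.

**Step 1 (Counting rounds).** Let $A$ be the lowest level at the end, and let $U$ be the total number of wrong votes. The wrong returned arm has at least $A$ votes, so Lemma 2 gives

$$aA\le aU\le E_w. \tag{4}$$

Only bandits at the lowest level receive votes. Hence no level exceeds $A+1$, and when the lowest level first equals $r$, all levels equal $r$. For $r=0,\dots,A-1$, call the first completed round with lowest level $r$ a *main* round. All $M$ bandits take part in it.

There are at most $M(A+1)+U$ votes, and the main rounds produce $MA$ of them. So the other completed rounds have at most $M+U$ participants in total. At most $n/w+1$ rounds are abandoned or cut off by the budget. By (4), the number of runs is $O(\xi)$.

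Charge a step with $N$ running tests the amount $N+NL/(N+\kappa)$. If we ignore the last, possibly incomplete, step, the charges sum to at least $n-O(1)$. Put $\varepsilon=7/\sqrt L$, so that $\kappa=49(1+1/\varepsilon)$, and let

$$t_0=\lceil(1+\varepsilon)aS_{\max}\rceil+2K.$$

The first $t_0$ steps of a round are *early*, and the others are *late*.

**Step 2 (Late steps).** Let $\mathcal R$ be the set of the $N$ bandits running in a step. We have $\sum_{m\in\mathcal R}1/S_m\ge N/S_{\max}$, and by Cauchy–Schwarz also $\sum_{m\in\mathcal R}1/S_m\ge N^2/S$. The charge of the step is therefore

$$\frac{N^2+(L+\kappa)N}{N+\kappa}\le\big(S+(L+\kappa)S_{\max}\big)\sum_{m\in\mathcal R}\frac1{(N+\kappa)S_m}. \tag{5}$$

We add up the last sum over all late steps. If bandit $m$ has a wrong candidate, its term is its credit divided by $LS_m$. By Lemma 3, these terms total at most $E_s+O(n^{2/3})$.

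Now consider a test of the right arm with noise $e$. Since $(\sqrt a+7\sqrt e)^2\le(1+\varepsilon)a+\kappa e$, Lemma 2 shows that it runs for at most $\kappa eS_m$ late steps. Its terms thus total at most $e$. Altogether, the late steps are charged at most

$$\big(S+(L+\kappa)S_{\max}\big)(E_s+E_r)+O(\xi). \tag{6}$$

**Step 3 (Early steps).** Rounds that are not completed contribute $O(t_0\,n/w)=O(n^{2/3})$.

In a completed round that is not main, each participant contributes at most

$$(1+L/\kappa)\,t_0\le(8+\sqrt L/7)\,aS_{\max}+O(1).$$

By Step 1, these rounds contribute at most $(8+\sqrt L/7)S_{\max}E_w+O(\xi)$.

In a main round, the early credit is at most $Lt_0=(L+7\sqrt L)aS_{\max}+O(1)$. Moreover, a test on bandit $m$ with noise $e$ makes at most

$$\big(\sqrt{aS_m}+7\sqrt{S_{\max}e}\big)^2+O(1)$$

early pulls. For a right arm this follows from Lemma 2. For a wrong arm it holds because the test passed, so that $e\ge a$ and $t_0\le8S_{\max}e+O(1)$. By the triangle inequality in $\ell_2$ and (4), these pulls total at most

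$$\big(\sqrt{aAS}+7\sqrt{S_{\max}E}\big)^2+O(\xi)\le SE_w+\big(14\sqrt{SS_{\max}}+49S_{\max}\big)E+O(\xi).$$

Hence the early steps are charged at most

$$\big(S+(L+8\sqrt L+8)S_{\max}\big)E_w+\big(14\sqrt{SS_{\max}}+49S_{\max}\big)E+O(\xi). \tag{7}$$

**Step 4 (Conclusion).** Both $L+\kappa$ and $L+8\sqrt L+8$ are at most $(\sqrt L+7)^2$. Adding (6) and (7) gives $n\le\Phi E+O(\xi)$, where $\Phi$ is the bound in the theorem. Lemma 4 completes the proof. □

### 3.2 Extension to Twin Bandits

Twins can also share their tests. One accurate test yields a number $\theta$ that lies just above the second-best mean. In the other bandits, it then suffices to pull the candidate alone and show that its mean exceeds $\theta$. If $\Delta$ is the smallest gap, this takes about $a/\Delta^2\le aS_1/4$ pulls. The factor 4 is analogous to the classical gain of sequential testing between two known hypotheses [16]. Fig. 2 gives the resulting algorithm.

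> **Input:** budget $n$ and an integer $h\ge8$. Set $V=M/4+8M/h+4h^7$. Split the bandits into $\lceil M/h^3\rceil$ groups of size at most $h^3$.
>
> Each pull of a test or a check is a step, and gives its bandit credit $L/V$. If a scan finishes during a step, the current test or check is *interrupted*: it ends without passing.
>
> **For** stages $r=1,2,\dots$ and **for** each group, until $n$ pulls have been made:
>
> 1. *Reference.* In the first bandit of the group, run tests of the current candidate with threshold $h^2a$ until one passes. From that test, of arm $J$, record $g=\widehat\mu_J-\max_{k\ne J}\widehat\mu_k$, $\ \theta=\widehat\mu_J-(1-1/h)g$ and $\tau=T_J$.
> 2. *Checks.* In each bandit of the group, make one new run that pulls the candidate at most $\tau$ times. It passes, stops and gives the candidate a vote as soon as $\sqrt t\,(\widehat\mu(t)-\theta)\ge\sqrt a$.
> 3. *Catch-up.* In each bandit of the group, while its level is below $r$, test the current candidate with threshold $a$, and give it a vote if the test passes.
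>
> **Return** an arm with the most votes in each bandit.

Figure 2: The Twin-SaT algorithm.

**Theorem 2.** *On every twin problem, in either reward model, Twin-SaT satisfies*

$$C(\nu)\le\Big(\frac M4+L+\frac{8M}h+4h^7\Big)S_1.$$

The proof is in Appendix B.

## 4 Lower Bounds

For $1\le k\le K-1$, let $\lambda_k=\sum_{i=k+1}^{K-1}(1+\sqrt i)^{-2}$. Since $(1+\sqrt i)^{-2}\ge i^{-1}-2i^{-3/2}$, we have

$$\lambda_k\ge\log\frac K{k+1}-\frac4{\sqrt k}. \tag{8}$$

**Theorem 3.** *The following hold for all $M\ge1$, for Gaussian rewards and for rewards in $\{0,b\}$.*

*(a) For $K\ge2$, we have $M\rho_{\rm twin}(M,K)\ge M/4+\lambda_1\ge M/4+\log K-5$.*

*(b) For $8\le k\le K-1$, we have $M\rho_{\rm eq}(M,K)\ge M(1-6k^{-1/3})+\lambda_k$.*

**Corollary 1.** *In either reward model, with absolute constants,*

$$\rho_{\rm twin}(M,K)=\frac14+\frac{\log K}M+O(M^{-1/8})\qquad\text{for all }M\ge1,\ K\ge2,$$

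$$\rho_{\rm eq}(M,K)=\Big(1+O\big((\log K)^{-1/3}\big)\Big)\Big(1+\frac{\log K}M\Big)\qquad\text{as }K\to\infty,\text{ uniformly in }M.$$

*In particular, $\rho_{\rm twin}>1$ if $M<\frac43(\log K-5)$, and $\rho_{\rm twin}<1$ if $M\ge\frac43\log K+c(\log K)^{7/8}$, for an absolute constant $c$.*

The claims on $\rho_{\rm twin}$ follow from Theorem 3(a) and Theorem 2 with $h=\max(8,\lceil M^{1/8}\rceil)$. The claim on $\rho_{\rm eq}$ follows from Theorem 1, Theorem 3(b) with $k=\lceil\log K\rceil$, and (8).

**Remark 3 (Comparison with an even split).** Consider a strategy that gives $n/M$ pulls to each bandit and treats the bandits separately, as Uniform+UCB-E does in [8]. By the case $M=1$, it loses a factor of at least $\log K-5$ on some twin problem, whatever $M$ is. For large $K$, treating the bandits jointly thus gains a factor of order $\min(M,\log K)$ in the worst case, even though the bandits are identical.

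**Remark 4 (Equal hardness is not enough).** For $K\ge9$, taking $k=K-1$ gives $\rho_{\rm eq}\ge1-6(K-1)^{-1/3}$ for every $M$. So for large $K$, no strategy beats the benchmark by a constant factor on all equally hard problems.

The proof uses two families of alternatives. A *global* alternative changes every bandit at once, so all the bandits share the effort of excluding it. A *local* alternative changes one bandit and must be excluded there. The global family applies the single-bandit construction of Goldberger [11], which refines [5], to all the bandits simultaneously; the sum $\lambda_1$ appears in [11]. Step 1 is the standard argument of [13, 7].

*Proof of Theorem 3.* **Step 1 (Change of measure).** Fix a strategy, and let $\psi=\sup_\nu C(\nu)/S_1(\nu)$ over the class under study. Since $S=MS_1$, we have to bound $\psi$ from below. We may assume $\psi<\infty$, so that $\ell(n)\to0$ throughout the class.

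Fix $\nu$ in the class. Along a subsequence of budgets, the expected fractions of pulls under $\nu$ converge to a probability vector $(\omega_{mj})$. Let $\nu'$ be a problem in the class with a different best arm in some bandit $m$. By [13, Lemma 1], the sum over the arms of the expected number of pulls under $\nu$ times $\mathrm{KL}(\nu_{mj},\nu'_{mj})$ is at least the binary relative entropy between $\mathbb P_\nu(F)$ and $\mathbb P_{\nu'}(F)$, for every event $F$. Taking $F=\{J_m(n)=k_m^*(\nu)\}$, this is at least $(1-o(1))\log(1/\ell_{\nu'}(n))-\log2$. Hence

$$\sum_{m,j}\omega_{mj}\,\mathrm{KL}(\nu_{mj},\nu'_{mj})\ge\frac1{\psi S_1(\nu')}.$$

We describe problems by arrays $x$, giving arm $(m,j)$ the mean $b/2+\delta x_{mj}$ for a small $\delta>0$. In both models, the divergence is $(1+o(1))\delta^2(x_{mj}-x'_{mj})^2$ as $\delta\to0$, while $S_1$ scales as $\delta^{-2}$. Take a limit point of $\omega$ as $\delta\to0$. For any base array $x$ and any finite set of alternatives $x'$, we obtain one probability vector $\omega$ such that

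$$\psi\sum_{m,j}\omega_{mj}(x_{mj}-x'_{mj})^2\ge\frac1{S_1(x')}\quad\text{for each }x'. \tag{9}$$

**Step 2 (Global alternatives).** Take $k=1$ in part (a), and the given $k$ in part (b). Let $\Lambda$ be large; from now on, $o(1)$ refers to $\Lambda\to\infty$. In the base problem, every bandit has

$$x_1=0,\qquad x_2=\dots=x_{k+1}=-1,\qquad x_j=-\Lambda^{2j}\quad(k+2\le j\le K).$$

By the facts in Sec. 2, $(1+\sqrt k)^2\le S_1(x)\le(1+\sqrt k)^2+o(1)$.

For $j\ge k+2$, raise arm $j$ to $\Lambda^{2j+1}$ in every bandit. The result $x'$ is a twin problem. Each of its bandits has $j-1$ suboptimal gaps of size at least $\Lambda^{2j+1}$, and the remaining ones are at least $\Lambda^{2j+2}$. Thus $S_1(x')\le\big((1+\sqrt{j-1})^2+o(1)\big)\Lambda^{-4j-2}$. The squared shift of arm $j$ is $(1+o(1))\Lambda^{4j+2}$. Applying (9) and summing over $j$ gives

$$\psi\sum_m\sum_{j\ge k+2}\omega_{mj}\ge\lambda_k-o(1). \tag{10}$$

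**Step 3 (Local alternatives for twins).** Here $k=1$. Exchanging arms 1 and 2 in bandit $m$ alone gives a twin problem, so (9) yields $\psi(\omega_{m1}+\omega_{m2})\ge\frac14-o(1)$. We sum over $m$, add (10), and let $\Lambda\to\infty$. Together with (8), this proves (a).

**Step 4 (Local alternatives for equally hard bandits).** In bandit $m$ alone, raise one arm $j\in\{2,\dots,k+1\}$ from $-1$ to $\gamma>0$. Let $f(\gamma)$ be the new value of $S_m$. The function $f$ is continuous and tends to infinity as $\gamma\to0$.

Put $\gamma_0=2k^{-1/3}\le1$. By convexity, $(1+\gamma_0)^{-2}\le1-3\gamma_0/4$. Subadditivity then gives

$$f(\gamma_0)\le\frac4{\gamma_0^2}+\frac{(1+\sqrt k)^2}{(1+\gamma_0)^2}+o(1)\le(1+\sqrt k)^2+k^{2/3}-\tfrac32k^{2/3}+o(1).$$

For large $\Lambda$ this is less than $S_1(x)$. So some $\gamma\in(0,\gamma_0)$ has $f(\gamma)=S_1(x)$, and the corresponding alternative is equally hard. Applying (9) and summing over the $k$ choices of $j$,

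$$\psi\sum_{j=2}^{k+1}\omega_{mj}\ge\frac{k}{(1+\gamma_0)^2(1+\sqrt k)^2}-o(1)\ge1-2\gamma_0-\frac2{\sqrt k}-o(1)\ge1-6k^{-1/3}-o(1).$$

We sum over $m$, add (10), and let $\Lambda\to\infty$. This proves (b). □

## 5 Conclusion

When bandits share a budget, the $\log K$ cost of not knowing the gaps needs to be paid only on the hardest one. We determined the resulting worst-case error exponent to first order for equally hard bandits with many arms, and for twin bandits whenever $M$ or $K$ is large. For twins, a uniform advantage over the static benchmark appears at about $\frac43\log K$ bandits.

These results concern the limit $n\to\infty$ for a fixed problem. The lower-order terms are large, and we make no claim about practical budgets. For small fixed $K$ and large $M$, our bounds determine $\rho_{\rm eq}$ only up to a factor of about 4. It also remains open whether one strategy can attain both prices without being told that the bandits are twins.

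## A Proofs of the Lemmas

We drop the bandit index from the means and the gaps. The vector $s$ is the minimizer in (2).

### A.1 Proof of Lemma 1

As in [17], we use the joint deviation of all the surviving arms. Suppose that the best arm is discarded when $j$ arms survive. Let $I$ be the set of the $i=j-1$ other survivors, and let $u_k=|\widehat\mu_k-\mu_k|$ at that moment. For $k\in I$ we have $\Delta_k\le u_*+u_k$, so $\Delta_k^2\le j(u_*^2/i+u_k^2)$. Each survivor has at least $w/j$ pulls, and therefore

$$\sum_{k\in I}\Delta_k^2\le j\Big(u_*^2+\sum_{k\in I}u_k^2\Big)\le\frac{j^2e}w.$$

On the other hand, (3) and Cauchy–Schwarz give

$$\sum_{k\in I}\Delta_k^2=\frac i{s_*}+\sum_{k\in I}\frac1{s_k}\ge\frac{(\sqrt i+i)^2}{S_m}\ge\frac{j^2}{S_m}.$$

Hence $e\ge w/S_m$. □

### A.2 Proof of Lemma 2

Let $W_k=(\mu_J-\mu_k)/\sqrt{1/T_J+1/T_k}$. By Cauchy–Schwarz, $|Z_k-W_k|\le\sqrt e$ at all times. If $J$ is wrong, then $W_*<0$, so passing requires $e\ge a'$.

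Now let $J$ be right. Consider a moment after the initialization at which an arm $k\ne J$ is about to be pulled. Put $v=\min_{j\ne J}W_j^2$ and $q=T_k/s_k$. Since $k$ minimizes $Z$ and the test has not passed,

$$W_k\le\sqrt v+2\sqrt e\qquad\text{and}\qquad W_k\le\sqrt{a'}+\sqrt e. \tag{11}$$

We first show that $T_J\ge vs_J$. By (3), every $j\ne J$ satisfies

$$\frac1{T_J}+\frac1{T_j}\le\frac1{vs_J}+\frac1{vs_j}.$$

If $T_J<vs_J$, then $T_j>vs_j$ for all $j\ne J$. This gives $\sum_{j\ne J}T_j^2>v^2s_J^2>T_J^2$, and the test would pull $J$, a contradiction.

Next we show that

$$4W_k\ge3\sqrt v+\sqrt q. \tag{12}$$

This is clear if $q\le v$. Otherwise, let $y=\sqrt{q/v}>1$, and recall that $W_k^2=(1/s_J+1/s_k)/(1/T_J+1/T_k)$.

**Case 1.** $y\le2$. Since $T_J\ge vs_J$, the quantity $W_k^2$ is at least the harmonic mean of $v$ and $q$ with weights proportional to $1/s_J$ and $1/s_k$. By (3), $s_k\le s_J$, so the larger value $q$ has the larger weight. Hence $W_k/\sqrt v\ge y\sqrt{2/(1+y^2)}$. This function of $y$ is concave, equals 1 at $y=1$, and exceeds $5/4$ at $y=2$. It is therefore at least $(3+y)/4$ on $[1,2]$.

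**Case 2.** $y>2$. The sampling rule gives $T_J\ge T_k$, so $W_k^2\ge q/2$. Hence $W_k/\sqrt v\ge y/\sqrt2\ge(3+y)/4$.

From (11) and (12),

$$\sqrt q\le W_k+3(W_k-\sqrt v)\le\sqrt{a'}+7\sqrt e.$$

With $u=(\sqrt{a'}+7\sqrt e)^2$, we thus have $T_k\le us_k+1$ for all $k\ne J$ at all times. The sampling rule and (3) then give

$$T_J\le\Big(\sum_{k\ne J}T_k^2\Big)^{1/2}+1\le us_J+\sqrt{K-1}+1.$$

The total number of pulls is at most $uS_m+2K$. □

### A.3 Proof of Lemma 3

Consider the steps that bandit $m$ begins with total credit in $[iB,(i+1)B)$. In these steps its candidate is the output of scan $i$, or the initial candidate if $i=0$. Together they bring it at most $B+L\le L(w+K+1)$ credit. If $F_m\le n/w$ of its scans output a wrong arm, then

$$\frac{c_m}{LS_m}\le\frac{(F_m+1)(w+K+1)}{S_m}=\frac{F_mw}{S_m}+O(n^{2/3}).$$

By Lemma 1, $\sum_mF_mw/S_m\le E_s$. □

### A.4 Proof of Lemma 4

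Let $\beta=1-1/n$. Integrating (1) gives $\mathbb E\exp\big(\beta t(\widehat\mu(t)-\mu)^2\big)\le1+2\beta/(1-\beta)\le2n$. Bounding the maximum over $t$ by a sum, the noise of a table satisfies $\mathbb E\exp(\beta e)\le(2n^2)^K$.

Let $Y_R$ be the total noise of the first $R$ tables of every bandit, and fix $0<x<1/\Phi$. Consider the event

$$\mathcal E=\big\{\forall R\ge1:\ \beta Y_R\le xn+MKR\log(4n^2)\big\}.$$

By Markov's inequality and a union bound, $\mathbb P(\mathcal E^c)\le e^{-xn}\sum_{R\ge1}2^{-MKR}\le e^{-xn}$.

Suppose that $\mathcal E$ holds and some returned arm is wrong. Taking $R$ to be the number of runs, we have $E\le Y_R$, and so

$$\beta E\le xn+O\big((En^{-1/3}+n^{2/3})\log n\big).$$

Hence $E\le xn+o(n)$, and the hypothesis gives $n\le\Phi xn+o(n)$. This is impossible for large $n$. Thus $\ell(n)\le e^{-xn}$ for all large $n$, and we let $x\to1/\Phi$. □

## B Proof of Theorem 2

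Let $\eta=1/h\le1/8$. Let $\mu^*$ and $\Delta$ be the best mean and the smallest gap, which are common to all the bandits, and recall that $4/\Delta^2\le S_1$. Write $E=E_s+E_t$, where $E_t$ is the total noise of the tests and checks. Let $A$ be the number of completed stages. Every bandit has level exactly $r$ at the end of stage $r$. At most $n/w=n^{1/3}$ scans finish, so there are at most $n^{1/3}$ interruptions. We assume that some returned arm is wrong, and verify the hypothesis of Lemma 4.

**Step 1 (Accurate references).** Suppose that a reference test of arm $J$ passes and has noise less than $a$. For $k\ne J$, put $g_k=\widehat\mu_J-\widehat\mu_k\ge g$. Passing means that $\eta g_k\ge\sqrt{a(1/T_J+1/T_k)}$ for all $k\ne J$. Hence $|\widehat\mu_k-\mu_k|\le\eta g_k$ and $|\widehat\mu_J-\mu_J|\le\eta g$.

It follows that $\mu_k\le\widehat\mu_J-(1-\eta)g_k\le\theta$ for all $k\ne J$, while $\mu_J\ge\theta+(1-2\eta)g$. So $J$ is right and, because the bandits are twins, every wrong arm of every bandit has mean at most $\theta$. Moreover,

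$$\mu^*-\theta\ge(1-2\eta)g,\qquad\Delta\le(1+2\eta)g,\qquad\tau\ge\frac a{\eta^2g^2}. \tag{13}$$

**Step 2 (Wrong votes).** A wrong vote from a catch-up test requires noise at least $a$ in that test. By Step 1, a wrong vote from a check requires noise at least $a$ in the check or in its reference. A reference serves at most $h^3$ checks, and at most one in each bandit. The wrong returned arm has at least $A$ votes. Hence, with $U$ the total number of wrong votes,

$$aA\le E_t,\qquad aU\le h^3E_t. \tag{14}$$

There are at most $M(A+1)+U$ votes, and $O(A+1)$ checks and passed references. Every other test is interrupted or cut off by the budget. So the number of runs is $O(\xi)$.

**Step 3 (Checks of right arms).** Consider such a check, with noise $e'$, and let $e$ be the noise of its reference. Call the check *quiet* if $e+e'<\eta^2a$, and *loud* otherwise.

Unless it is stopped earlier, a quiet check passes once $\sqrt t(\mu^*-\theta)\ge(1+\eta)\sqrt a$. By (13) and $(1+\eta)/(1-2\eta)\le1/\eta$, this happens within $\tau$ pulls. Again by (13), its length is at most

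$$\Big(\frac{(1+\eta)(1+2\eta)}{1-2\eta}\Big)^2\frac a{\Delta^2}+1\le(1+24\eta)\frac{aS_1}4+1.$$

Here we used that the squared factor is convex in $\eta$, equals 1 at $\eta=0$, and is below 4 at $\eta=1/8$. There are at most $M(A+1)$ checks. By (14), the quiet ones make at most $(M/4+6M/h)S_1E_t+O(\xi)$ pulls.

We claim that every check of a right arm has length at most

$$S_1\big(2h^2a+98(e+e')\big)+2K. \tag{15}$$

**Case 1.** The reference arm $J$ is right. Lemma 2 gives $\tau\le S_1(2h^2a+98e)+2K$.

**Case 2.** $J$ is wrong and $\theta>\mu^*-\Delta/2$. Then $\widehat\mu_J\ge\theta>\mu_J+\Delta/2$, so $\tau\le4e/\Delta^2\le S_1e$.

**Case 3.** $J$ is wrong and $\theta\le\mu^*-\Delta/2$. The check stops at the latest when $\sqrt t\,\Delta/2\ge\sqrt a+\sqrt{e'}$, hence within $S_1(2a+2e')+1$ pulls.

This proves (15). The sum of $e+e'$ over all the checks is at most $h^3E_t$, so there are at most $h^5E_t/a$ loud checks. For a loud check, $a\le h^2(e+e')$, and (15) is at most $3h^4S_1(e+e')+2K$. The loud checks therefore make at most $3h^7S_1E_t+O(\xi)$ pulls.

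**Step 4 (Tests of right arms).** There are at most $(M/h^3+1)A+O(n^{1/3})$ reference tests. By Lemma 2, a reference test of a right arm with noise $e$ makes at most $S_1(2h^2a+98e)+2K$ pulls.

We now count the catch-up tests of right arms. A bandit has at most $A+1$ right votes. So the number of right votes that it gets from catch-up tests is at most one plus the number of completed stages in which its check gave no right vote. In such a stage, one of three things happened:

- The check was of the right arm and was loud.
- The check was interrupted.
- The check was of a wrong arm. The level of the bandit still rose during the stage, so either it received a wrong vote or one of its scans finished.

Including the tests that end without a vote, the number of catch-up tests of right arms is thus at most

$$\frac{h^5E_t}a+U+O(n^{1/3})\le\frac{(h^5+h^3)E_t}a+O(n^{1/3}).$$

Such a test with noise $e$ makes at most $S_1(2a+98e)+2K$ pulls. By (14), all the tests of right arms together make at most

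$$\Big(\frac{2M}h+2h^2+2h^3+2h^5+98\Big)S_1E_t+O(\xi)\le\Big(\frac{2M}h+h^7\Big)S_1E_t+O(\xi)$$

pulls.

**Step 5 (Conclusion).** Let $X_r$ and $X_w$ be the numbers of pulls made by the tests and checks of right and wrong arms. Steps 3 and 4 give $X_r\le VS_1E_t+O(\xi)$. Each pull counted in $X_w$ gives credit $L/V\le L$ to a bandit with a wrong candidate, so Lemma 3 gives $X_w\le VS_1E_s+O(\xi)$. Therefore

$$n\le\Big(1+\frac LV\Big)(X_r+X_w)\le(V+L)S_1E+O(\xi),$$

and Lemma 4 yields $C(\nu)\le(V+L)S_1$. □
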